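\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{\texttt{alg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\rhoq}{\rho_{\mathrm{q}}}
\newcommand{\rhon}{\rho_{\mathrm{n}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Nearly Instance-Optimal Rule for Pandora with Inaccurate Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Pandora's box when each prior is only known to lie between two distribution functions, as it does in a Kolmogorov ball. Let $R^*$ be the smallest worst-case regret that any adaptive randomized algorithm can guarantee on the given instance. We give an explicit correction to Weitzman's reservation prices whose regret is $O(R^*\log(e/R^*))$ on every instance, with a universal constant, and a formula that determines $R^*$ to the same accuracy. In this generality the logarithm is necessary for every algorithm based on reservation prices, even a randomized one.
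\end{abstract}

\section{Introduction}

In Pandora's box problem a searcher faces $n$ closed boxes. Box $i$ holds an independent value $X_i\sim F_i$, which is revealed on payment of $c_i>0$. The searcher opens boxes adaptively and may stop at any time. Her utility is the largest value found, or $0$ if she opened nothing, minus her total payment.

When the distributions are known, one number per box describes an optimal algorithm. The \emph{reservation price} $\sigma_i$ solves $\E[X_i-\sigma_i]_+=c_i$, and the \emph{capped value} of the box is $\kappa_i=\min\{X_i,\sigma_i\}$.

\begin{lemma}[\cite{weitzman,kww}]\label{lm:classic}
The optimal expected utility is $\E\max\{0,\kappa_1,\dots,\kappa_n\}$. It is attained by going through the boxes in nonincreasing order of $\sigma_i$ until the best value in hand exceeds the next reservation price.
\end{lemma}

The rule is due to Weitzman~\cite{weitzman}, and the proof by capped values to Kleinberg, Waggoner and Weyl~\cite{kww}. Following work of D\"utting and Kesselheim~\cite{dk} on prophet inequalities, Banihashem et al.~\cite{source} asked what happens when each prior is wrong by at most $\epsilon$ in Kolmogorov distance. They showed that running Weitzman's rule on the reported priors loses $O(n\epsilon)$. Other upper bounds cover wrong reservation prices~\cite{contextual} and priors learned from samples~\cite{fulin,guo}. Modified rules for inaccurate distributions are also known in scheduling~\cite{moseley} and binary search~\cite{megow}. These guarantees are stated in terms of the size of the error, and do not compare with the best guarantee available for the report at hand.

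That comparison is the subject of minimax regret, as in the work of Bergemann and Schlag~\cite{bs} on pricing. For search it has been studied mainly when almost nothing is known about the priors. Schlag and Zapechelnyuk~\cite{sz} treat identically distributed offers. Auster and Che~\cite{ac}, whose problem is closest to ours, characterize the minimax rule for binary rewards with a completely unknown joint law. For linear objectives with interval coefficients, Kasperski and Zieli\'nski~\cite{kz} showed that optimizing for the midpoints comes within a factor two of the best deterministic worst-case regret.

We ask for such a theorem for Pandora's box. Given particular reports and their accuracy, how much regret is unavoidable, and how should one search? Write $R^*$ for the unavoidable amount. It can be far below $n\epsilon$, and the natural rules do not approach it. Trusting the report, being pessimistic, being optimistic and using midpoints all lose a factor polynomial in $1/\epsilon$ (Proposition~\ref{pr:local}).

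We show that Weitzman's rule can nevertheless be repaired. Two monotone equations in one variable define new reservation prices with regret $O(R^*\log(e/R^*))$ on every instance (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). This holds whenever each prior is confined to a band between two distribution functions. For bands, the logarithm is the exact worst-case price of using reservation prices at all (Theorem~\ref{thm:tight}). For arbitrary sets of priors that price becomes polynomial (Proposition~\ref{pr:finite}), so the Kolmogorov form of the error matters. We know of no earlier guarantee relative to $R^*$ for general reports.

\section{Preliminaries and notation}

We identify a distribution with its distribution function on $\mathbb{R}$. All values lie in $[0,1]$, and atoms are allowed. A maximum over the empty set is $-\infty$. An \emph{instance} specifies, for each box, a cost $c_i>0$ and a \emph{band}
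\[
\B_i=\{F: L_i\le F\le U_i\},
\]
where $L_i\le U_i$ are distribution functions. Thus $U_i$ is the pessimistic prior and $L_i$ the optimistic one. The Kolmogorov ball of radius $\epsilon$ around a report $F_i'$ is the band with $L_i=\max\{0,F'_i-\epsilon\}$ and $U_i=\min\{1,F_i'+\epsilon\}$ on $[0,1)$. L\'evy balls, $\infty$-Wasserstein balls and the usual confidence bands built from samples are also bands.

Let $W_\pi(\bF)$ be the expected utility of an algorithm $\pi$ under $\bF=(F_1,\dots,F_n)$, and let $\OPT(\bF)$ be the optimum in Lemma~\ref{lm:classic}. Define
\[
\Reg(\pi)=\sup_{\bF\in\B_1\times\dots\times\B_n}\bigl(\OPT(\bF)-W_\pi(\bF)\bigr),
\qquad R^*=\inf_\pi\Reg(\pi).
\]
The infimum is over all adaptive randomized algorithms that know the instance. Opening nothing shows that $R^*\le1$.

The \emph{index algorithm} $\alg_\tau$ sorts the boxes in nonincreasing order of thresholds $\tau_i$, with ties in any fixed order. It opens the next box as long as its threshold is at least the best value so far, which is initially $0$. A \emph{randomized index algorithm} draws $\tau$ and the order of ties in advance.

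For a distribution $F$, put $h_i^F(z)=\int_z^\infty(1-F)-c_i$. Its unique zero is the reservation price $\sigma_i(F)<1$. Let $\alpha_i=\sigma_i(U_i)$ and $\beta_i=\sigma_i(L_i)$, so that $\sigma_i(F)\in[\alpha_i,\beta_i]$ for $F\in\B_i$. Define
\[
a_i(z)=[-h_i^{U_i}(z)]_+=\one\{z>\alpha_i\}\int_{\alpha_i}^z(1-U_i),
\qquad
b_i(z)=[h_i^{L_i}(z)]_+=\one\{z<\beta_i\}\int_z^{\beta_i}(1-L_i).
\]
For a searcher who holds $z$ and has only box $i$ left, these are the worst losses from opening it and from skipping it. Both are $1$-Lipschitz, $a_i$ is nondecreasing and $b_i$ is nonincreasing. If $X_i\sim F\in\B_i$, then
\begin{equation}\label{eq:basic}
\E[\kappa_i-z]_+=[h_i^F(z)]_+\le b_i(z),
\qquad
\E[\min\{X_i,z\}-\sigma_i]_+=[-h_i^F(z)]_+\le a_i(z).
\end{equation}
Finally, for $x\in[0,1]$ we write
\[
\psi(x)=x\ln(e/x)=\int_0^1\min\{1,x/u\}\,du,
\]
with $\psi(0)=0$. This function is increasing and $\psi(x)\ge x$.

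\section{Main result}

We first define the rule. For $y\in\mathbb{R}$, let $s(y)\ge y$ be the solution $s$ of
\begin{equation}\label{eq:s}
s-y=\min_i\sum_{j\ne i}\min\{a_j(y),\,b_j(s)\}.
\end{equation}
The \emph{robust reservation price} of box $j$ is a point $\tau_j\in[\alpha_j,\beta_j]$ with
\begin{equation}\label{eq:tau}
a_j(\tau_j)=b_j(s(\tau_j)).
\end{equation}
The right side of \eqref{eq:s} is continuous and nonincreasing in $s$, and is nondecreasing and $(n-1)$-Lipschitz in $y$. Hence $s(y)$ is unique, increasing and $n$-Lipschitz, and $\tau_j$ exists by the intermediate value theorem.

With one box, $s(y)=y$ and the rule balances the two losses, like the midpoint rule of~\cite{kz}. With many doubtful boxes, wasted costs add up while only one prize can be kept. The rule then disregards improvements smaller than the margin $s(y)-y$.

Next we define the quantities that determine $R^*$. The \emph{local losses} are
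\[
\ell_j(y)=\min\{a_j(y),b_j(s(y))\},\qquad \ell=\sum_j\ell_j,\qquad \ell_{-i}=\ell-\ell_i .
\]
The extreme laws of the capped values are described by
\[
P_i(y)=\Pr\nolimits_{U_i}[\kappa_i\le y],\qquad Q_i(y)=\Pr\nolimits_{L_i}[\kappa_i<y],\qquad P=\prod_iP_i .
\]
A \emph{level} is a point $y\ge0$ with $P(y)>0$. At a level, put $\lambda_i(y)=1-Q_i(y)/P_i(y)\in[0,1]$. The level is \emph{noisy} if $y=0$ or $\sum_i\lambda_i(y)\ge2$, and \emph{quiet} otherwise. Set
\[
\rhon=\sup_{y\text{ noisy}}P(y)\,\ell(y),\qquad
\rhoq=\sum_i\sup_{F\in\B_i}\E_F\,g_i(\kappa_i),\qquad
g_i(y)=\one\{y\text{ quiet}\}\,\ell_{-i}(y)\prod_{k\ne i}P_k(y),
\]
with $\rhon=0$ if there is no noisy level. Each supremum ranges over a single level or a single band.

\begin{theorem}\label{thm:main}
On every instance, $\rhon\le 1$ and the robust reservation prices satisfy
\[
\max\Bigl\{\frac{\rhoq}{384},\frac{\rhon}{54}\Bigr\}\le R^*\le\Reg(\alg_\tau)\le22\bigl(\rhoq+\psi(\rhon)\bigr).
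\]
\end{theorem}

The two ends of this chain differ by at most a logarithmic factor, which gives the instance-wise guarantee. We have not optimized the constants.

\begin{corollary}\label{cor:main}
On every instance, $\Reg(\alg_\tau)\le10^4\,R^*\ln(e/R^*)$.
\end{corollary}
\begin{proof}
The integral formula for $\psi$ gives $\psi(\rhon)\le54\,\psi(R^*)$. Also $\rhoq\le384\,\psi(R^*)$, and $22(384+54)<10^4$.
\end{proof}

The proof of Theorem~\ref{thm:main} has two halves. We first bound the regret by the local loss of each box, evaluated at the value of its best competitor. We then show that no algorithm can avoid these losses. At quiet levels, an adversary can make all boxes doubtful at once while changing the chance of reaching the level by only a constant factor. At a noisy level this may fail. But there the bands leave enough room to give the best competitor a large atom exactly at that level.

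We use the following facts throughout. Write $\Delta(y)=s(y)-y=\min_i\ell_{-i}(y)$. By monotonicity,
\begin{equation}\label{eq:sides}
\ell_j(y)=a_j(y)\ \text{ for }y\le\tau_j,\qquad \ell_j(y)=b_j(s(y))\ \text{ for }y\ge\tau_j .
\end{equation}
Moreover $\ell_j\le\min\{a_j,b_j\}$, and
\begin{equation}\label{eq:support}
\ell_j(y)>0\quad\Longrightarrow\quad \alpha_j<y\le s(y)<\beta_j\ \text{ and }\ P_j(y)=1 .
\end{equation}
If $y\ge0$ and $\ell(y)>0$, then $\ell(y)=\Delta(y)+\max_j\ell_j(y)\le\Delta(y)+1-s(y)\le1$. Thus $\ell\le1$ on $[0,\infty)$ and $\rhon\le1$. Lastly, for $X\sim F\in\B_i$ and $\theta\in[\alpha_i,\beta_i]$, stochastic dominance gives
\begin{equation}\label{eq:PQ}
Q_i(y)\le\Pr[\min\{X,\theta\}<y]\le\Pr[\min\{X,\theta\}\le y]\le P_i(y).
\end{equation}

\begin{lemma}\label{lm:recap}
Let $X\sim F\in\B_i$ and $\alpha_i\le\theta\le\sigma_i(F)$. Some $G\in\B_i$ has reservation price $\theta$ and capped value distributed as $\min\{X,\theta\}$.
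\end{lemma}
\begin{proof}
For $\mu\in[0,1]$, let $G_\mu$ equal $F$ below $\theta$ and $(1-\mu)F+\mu U_i$ on $[\theta,\infty)$. This is a distribution function in $\B_i$. The number $h_i^{G_\mu}(\theta)$ is affine in $\mu$, nonnegative at $0$ and nonpositive at $1$. Choose $\mu$ where it vanishes.
\end{proof}

\paragraph{The upper bound.}
Fix true distributions $\bF$ in the bands, with reservation prices $\sigma_j$ and capped values $\kappa_j$. Put
\[
A_j=[-h_j^{F_j}]_+,\qquad Y_j=\max\{0,X_1,\dots,X_{j-1}\},\qquad Z_j=\max\{Y_j,\kappa_{j+1},\dots,\kappa_n\}.
\]
The next lemma is the standard decomposition of regret into the losses of single steps.

\begin{lemma}\label{lm:gap}
Suppose $\pi$ opens boxes $1,\dots,N$ in this order and then stops, where the event $\{j\le N\}$ is determined by $X_1,\dots,X_{j-1}$. Then
\[
\OPT(\bF)-W_\pi(\bF)=\sum_j\E\bigl[\one\{j\le N\}A_j(Z_j)\bigr]+\E\Bigl[\max_{k>N}\kappa_k-Y_{N+1}\Bigr]_+ .
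\]
\end{lemma}
\begin{proof}
Let $\Phi_j=\max\{Y_j,\kappa_j,\dots,\kappa_n\}$, so that $\Phi_j=\max\{Z_j,\kappa_j\}$ and $\Phi_{j+1}=\max\{Z_j,X_j\}$. Given all values except $X_j$, the mean of $\Phi_j-\Phi_{j+1}+c_j$ is $[h_j^{F_j}(Z_j)]_+-h_j^{F_j}(Z_j)=A_j(Z_j)$. Multiply by $\one\{j\le N\}$, sum over $j$ and take expectations. The claim follows because $\E\Phi_1=\OPT(\bF)$ and $\Phi_{N+1}=Y_{N+1}+[\max_{k>N}\kappa_k-Y_{N+1}]_+$.
\end{proof}

For a vector of caps $\theta$, define the best competitor of box $j$ and the total local loss by
\[
V^\theta_{-j}=\max\Bigl\{0,\max_{i\ne j}\min\{X_i,\theta_i\}\Bigr\},\qquad T(\theta)=\sum_j\E\,\ell_j(V^\theta_{-j}).
\]
We use three vectors of caps: $\sigma$, $\tau$, and $m$, where $m_j=\min\{\tau_j,(\sigma_j+\tau_j)/2\}$.

\begin{lemma}\label{lm:three}
We have $\OPT(\bF)-W_{\alg_\tau}(\bF)\le6T(\tau)+T(\sigma)+4T(m)$.
\end{lemma}
\begin{proof}
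Number the boxes in the order used by $\alg_\tau$. Then $j\le N$ if and only if $Y_j\le\tau_j$. If $y$ is fixed and $I$ is a fixed set of boxes with $\tau_k\le y$, then \eqref{eq:basic} and \eqref{eq:sides} give
\begin{equation}\label{eq:tail}
\E\Bigl[\max_{k\in I}\kappa_k-y\Bigr]_+\le\Delta(y)+\sum_{k\in I}\E[\kappa_k-s(y)]_+\le\Delta(y)+\sum_{k\in I}\ell_k(y).
\end{equation}

\emph{The stopping term.} Let $H=\max\{0,\max_{i\le N}\min\{X_i,\tau_i\}\}\le Y_{N+1}$. For $k>N$ we have $\tau_k<Y_{N+1}$, and $\tau_k\le\tau_i$ for all $i\le N$. Hence $\tau_k\le H$. It follows that $V^\tau_{-k}=H$ for every $k>N$, and for all but at most one $k\le N$. So each of $\Delta(H)$ and $\sum_{k>N}\ell_k(H)$ is at most $\sum_k\ell_k(V^\tau_{-k})$. Given the history of the search, the unopened boxes have their original laws, so \eqref{eq:tail} yields
\[
\Gamma:=\E\Bigl[\max_{k>N}\kappa_k-H\Bigr]_+\le2T(\tau).
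\]
The stopping term in Lemma~\ref{lm:gap} is at most $\Gamma$.

\emph{The opening terms.} Write $v_j=V^\tau_{-j}$ and $\xi_j=\min\{X_j,m_j\}$. Condition on all values except $X_j$ and suppose that $j\le N$. Then $Y_j\le v_j\le\tau_j$ and $Z_j=\max\{Y_j,V^\sigma_{-j}\}$. If $Z_j\le\tau_j$, then by \eqref{eq:sides},
\begin{equation}\label{eq:low}
A_j(Z_j)\le a_j(Z_j)\le\ell_j(v_j)+\ell_j(V^\sigma_{-j}).
\end{equation}
Now let $Z_j>\tau_j$, so that $Z_j=\max_{k>j}\kappa_k$. The function $A_j$ vanishes up to $\sigma_j$ and is concave afterwards, which gives $A_j(\tau_j)\le2A_j(m_j)=2\E[\xi_j-\sigma_j]_+$. The event $\xi_j\le v_j$ contributes at most $A_j(v_j)\le\ell_j(v_j)$ to this last expectation. On the complementary event we use $[\xi_j-\sigma_j]_+\le\tau_j-m_j\le Z_j-\xi_j$. Since $A_j(Z_j)-A_j(\tau_j)\le\Pr[X_j>\tau_j](Z_j-\tau_j)$, we obtain
\begin{equation}\label{eq:high}
A_j(Z_j)\le2\ell_j(v_j)+2\,\E_{X_j}\bigl[\one\{\xi_j>v_j\}(Z_j-\xi_j)\bigr]+\E_{X_j}\bigl[\one\{X_j>\tau_j\}(Z_j-\tau_j)\bigr].
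\end{equation}
We now sum over $j$ and remove the conditioning. The cases are exclusive, so \eqref{eq:low} and the first term of \eqref{eq:high} together contribute at most $2T(\tau)+T(\sigma)$. If $j\le N$ and $X_j>\tau_j$, then $N=j$ and $H=\tau_j$. So the third term of \eqref{eq:high} contributes at most $\Gamma$.

For the second term, let $E_j=\{\xi_j>v_j\}$ and $I_j=\{k:\tau_k<\xi_j\}$, and note that $j\notin I_j$. A box $k>j$ with $\kappa_k=Z_j>\tau_j$ has $X_k>\tau_k$, and so $\tau_k\le v_j$. On $E_j$ this box belongs to $I_j$. Given $X_j$, the set $I_j$ is fixed and $E_j$ does not depend on the values of the boxes in $I_j$. By \eqref{eq:tail}, the second term therefore contributes at most
\[
2\sum_j\E\Bigl[\one_{E_j}\bigl[\max_{k\in I_j}\kappa_k-\xi_j\bigr]_+\Bigr]\le4\sum_j\E\bigl[\one_{E_j}\,\ell_{-j}(\xi_j)\bigr].
\]
On $E_j$ we have $\xi_j>V^m_{-j}$, because $m\le\tau$. Hence the events $E_j$ are disjoint, and on $E_j$ we have $V^m_{-k}=\xi_j$ for all $k\ne j$. The last display is thus at most $4T(m)$. The total is at most $2\Gamma+2T(\tau)+T(\sigma)+4T(m)$.
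\end{proof}

\begin{lemma}\label{lm:T}
For each $\theta\in\{\sigma,\tau,m\}$ we have $T(\theta)\le2\rhoq+2\psi(\rhon)$.
\end{lemma}
\begin{proof}
Let $K=\max\{0,\max_i\min\{X_i,\alpha_i\}\}$. By \eqref{eq:PQ}, $\Pr[K\le y]\le P(y)$. Since $P$ is nondecreasing, it follows that $\Pr[P(K)\le u]\le u$ for all $u\in[0,1]$. In particular $P(K)>0$ almost surely. We have $\theta\ge\alpha$, so by \eqref{eq:support} every nonzero term $\ell_j(V^\theta_{-j})$ has $V^\theta_{-j}\ge K$. Its argument is therefore a level, and we split the terms by the type of that level.

As $j$ varies, $V^\theta_{-j}$ takes at most two values. A noisy value $y\ge K$ accounts for at most $\ell(y)\le\min\{1,\rhon/P(K)\}$. So the noisy terms contribute at most
\begin{equation}\label{eq:log}
2\,\E\min\{1,\rhon/P(K)\}\le2\int_0^1\min\{1,\rhon/u\}\,du=2\psi(\rhon).
\end{equation}

A quiet level is positive, so a quiet $V^\theta_{-j}$ equals $V_i:=\min\{X_i,\theta_i\}$ for some $i\ne j$. By \eqref{eq:PQ} and \eqref{eq:support}, the quiet terms contribute at most
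\[
\sum_j\sum_{i\ne j}\E\Bigl[\one\{V_i\text{ quiet}\}\,\ell_j(V_i)\prod_{k\ne i,j}P_k(V_i)\Bigr]=\sum_i\E\,g_i(V_i).
\]
For $\theta=\sigma$ this is at most $\rhoq$. Otherwise $\theta_i\in[\alpha_i,\tau_i]$, and so $a_i(\theta_i)=\ell_i(\theta_i)\le b_i(\theta_i)$. The mixture $F=(F_i+L_i)/2$ then satisfies $h_i^F(\theta_i)\ge(b_i(\theta_i)-a_i(\theta_i))/2\ge0$, that is, $\sigma_i(F)\ge\theta_i$. Lemma~\ref{lm:recap} gives $G\in\B_i$ with $\E_G\,g_i(\kappa_i)\ge\frac12\E\,g_i(V_i)$. Hence the quiet terms contribute at most $2\rhoq$.
\end{proof}

\paragraph{The lower bound.}
As usual, we bound $R^*$ by the average regret on a random input. Each box independently receives a \emph{label} $(F^0_i,F^1_i,q_i)$ from some finite distribution, with $F_i^0,F_i^1\in\B_i$. Its true distribution is then $F^1_i$ with probability $q_i$ and $F^0_i$ otherwise. When $F^0_i=F^1_i=G$ we say that the box is \emph{known} to be $G$. Let $\tilde\kappa_i$ be the capped value for the true distribution. Let $\bar\kappa_i$ be the capped value for the mixture $\bar F_i=(1-q_i)F^0_i+q_iF^1_i\in\B_i$. For a set $I$ of boxes, define
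\[
D_I(z)=\E\max\Bigl\{z,\max_{i\in I}\tilde\kappa_i\Bigr\}-\E\max\Bigl\{z,\max_{i\in I}\bar\kappa_i\Bigr\},
\]
where the expectations include the labels.

\begin{lemma}\label{lm:info}
We have $R^*\ge D_{[n]}(0)$. Every $D_I$ is nonnegative, and
\[
D_I(z)=\sum_{j\in I}\E\,D_{\{j\}}\Bigl(\max\Bigl\{z,\max_{i\in I,\,i<j}\tilde\kappa_i,\max_{i\in I,\,i>j}\bar\kappa_i\Bigr\}\Bigr).
\]
\end{lemma}
\begin{proof}
Given the labels, the values are independent with laws $\bar F_i$. Even an algorithm that sees the labels thus earns at most $\OPT(\bar F_1,\dots,\bar F_n)$. Lemma~\ref{lm:classic} now gives the first claim. The identity follows by replacing $\bar\kappa_j$ with $\tilde\kappa_j$ one box at a time, as in the hybrid argument of~\cite{source}. Finally, $h_j^F(z)$ is affine in $F$, so \eqref{eq:basic} and the convexity of $[\cdot]_+$ give $D_{\{j\}}\ge0$.
\end{proof}

\begin{lemma}\label{lm:quiet}
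We have $\rhoq\le384R^*$.
\end{lemma}
\begin{proof}
Fix any $G_i\in\B_i$. Let box $i$ be known to be $U_i$ with probability $1/2$, be known to be $G_i$ with probability $1/4$, and have label $(U_i,L_i,1/2)$ otherwise. For $z\in[\alpha_j,\beta_j]$,
\[
D_{\{j\}}(z)=\frac14\cdot\frac{b_j(z)-[b_j(z)-a_j(z)]_+}{2}=\frac{\min\{a_j(z),b_j(z)\}}8 .
\]
Hence $D_{\{j\}}\ge\ell_j/8$ everywhere.

Fix $j$, and let $\zeta_k$ be $\tilde\kappa_k$ for $k<j$ and $\bar\kappa_k$ for $k>j$. At a quiet level $y$, \eqref{eq:PQ} gives
\[
\Pr[\zeta_k\le y]\ge\frac{P_k(y)+Q_k(y)}2\ge2^{-\lambda_k(y)}P_k(y),\qquad
\Pr[\zeta_k=y\mid\zeta_k\le y]\le\lambda_k(y).
\]
Choose a winner uniformly among the boxes $k\ne j$ with the largest $\zeta_k$, and condition on $\zeta_i=y$. Since $\sum_k\lambda_k(y)<2$, all the other $\zeta_k$ are at most $y$ with probability at least $\frac14\prod_{k\ne i}P_k(y)$. Given this, the expected number that tie with $\zeta_i$ is less than $2$. By Jensen's inequality, box $i$ then wins with probability at least $1/3$. As box $i$ is known to be $G_i$ with probability $1/4$,
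\[
\E\,D_{\{j\}}\Bigl(\max\bigl\{0,\max_{k\ne j}\zeta_k\bigr\}\Bigr)\ge\frac1{8\cdot4\cdot3\cdot4}\sum_{i\ne j}\E_{G_i}\Bigl[\one\{\kappa_i\text{ quiet}\}\,\ell_j(\kappa_i)\prod_{k\ne i}P_k(\kappa_i)\Bigr].
\]
Sum over $j$, apply Lemma~\ref{lm:info}, and take the supremum over each $G_i$.
\end{proof}

At a noisy level $x$ we use some boxes to plant an atom at $x$. Each of the boxes of interest is improved with a probability small enough that it is still not worth opening against $x$.

\begin{lemma}\label{lm:plant}
Let $x$ be a noisy level and $v\ge x$. Let $J$ be a set of boxes with $\alpha_j\le2x-v$, and let $0<u_j\le\min\{a_j(x),b_j(v)\}$ for $j\in J$. Put $\gamma_j=b_j(v)+(v-x)(1-L_j(v))$ and assume that
\begin{equation}\label{eq:mass}
\sum_{j\in J}\frac{u_j}{\gamma_j}\bigl(1-L_j(v)\bigr)\le2 .
\end{equation}
Then $P(x)\sum_{j\in J}u_j\le27R^*$.
\end{lemma}
\begin{proof}
If $x=0$, let $I=J$. If $x>0$, the numbers $\lambda_i(x)\in[0,1]$ sum to at least $2$, so the boxes split into two parts on each of which they sum to at least $1/2$. Intersecting $J$ with a suitable part gives $I\subseteq J$ with
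\[
\sum_{j\in I}u_j\ge\frac12\sum_{j\in J}u_j,\qquad\sum_{i\notin I}\lambda_i(x)\ge\frac12 .
\]

Each box $i\notin I$ will be known, with a distribution for which $\Pr[\kappa_i\le x]=P_i(x)$ and $\Pr[\kappa_i<x]=Q_i(x)$. The band contains such a distribution:
\begin{itemize}
\item If $x>\beta_i$, take $L_i$.
\item If $\alpha_i\le x\le\beta_i$, apply Lemma~\ref{lm:recap} to $L_i$ with $\theta=x$.
\item If $x<\alpha_i$, take $L_i$ below $x$ and $U_i$ on $[x,\infty)$. The reservation price is then $\alpha_i$.
\end{itemize}
Let $K_0=\max\{0,\max_{i\notin I}\kappa_i\}$. For $x>0$,
\[
\Pr[K_0=x]=\prod_{i\notin I}P_i(x)-\prod_{i\notin I}Q_i(x)\ge(1-e^{-1/2})P(x)\ge P(x)/3 .
\]
For $x=0$ this probability is at least $P(0)$.

Give each box $j\in I$ the label $(U_j,G_j,q_j)$, where
\[
G_j(t)=\min\{U_j(t),L_j(\max\{t,v\})\},\qquad q_j=\frac{u_j}{3\gamma_j}\le\frac13 .
\]
Here $G_j\in\B_j$ agrees with $L_j$ on $[v,\infty)$. Since $b_j(v)>0$, we have $v<\beta_j$ and $\sigma_j(G_j)=\beta_j$. Because $1-U_j$ is nonincreasing and $\alpha_j\le2x-v$,
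\[
h_j^{G_j}(x)\le\gamma_j+\int_x^v(1-U_j)\le\gamma_j+\int_{2x-v}^x(1-U_j)\le\gamma_j+a_j(x).
\]
Consequently
\[
h_j^{\bar F_j}(x)\le q_j(\gamma_j+a_j(x))-(1-q_j)a_j(x)\le\frac{u_j-a_j(x)}3\le0,
\]
and so $\bar\kappa_j\le x$ always.

On the other hand, for $t\ge x$,
\[
\Pr[\tilde\kappa_j>t]\ge p_j(t):=q_j\bigl(1-L_j(\max\{t,v\})\bigr)\one\{t<\beta_j\},
\qquad\int_x^\infty p_j=q_j\gamma_j=\frac{u_j}3 .
\]
By \eqref{eq:mass}, $\sum_{j\in I}p_j(t)\le2/3$. The inequality $1-\prod(1-p_j)\ge\sum p_j-\frac12(\sum p_j)^2$ now gives
\[
D_I(x)=\int_x^\infty\Pr\Bigl[\max_{j\in I}\tilde\kappa_j>t\Bigr]dt\ge\frac23\sum_{j\in I}\frac{u_j}3\ge\frac19\sum_{j\in J}u_j .
\]
The boxes outside $I$ are known, so Lemma~\ref{lm:info} gives $R^*\ge\E\,D_I(K_0)\ge\Pr[K_0=x]\,D_I(x)$.
\end{proof}

\begin{lemma}\label{lm:noisy}
We have $\rhon\le54R^*$.
\end{lemma}
\begin{proof}
Let $y$ be noisy and recall that $\ell(y)=\max_j\ell_j(y)+\Delta(y)$. If $\ell_j(y)>0$, then Lemma~\ref{lm:plant} with $x=v=y$ and $J=\{j\}$ gives $P(y)\ell_j(y)\le27R^*$. It remains to prove $P(y)\Delta(y)\le27R^*$, and we may assume that $\Delta:=\Delta(y)>0$.

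Let $J$ consist of the boxes with $\ell_j(y)>0$, except for one with the largest $\ell_j(y)$. Put $u_j=\ell_j(y)$, so that $\sum_{j\in J}u_j=\Delta$. Each $P_i$ is nondecreasing and right-continuous, and each $Q_i$ is nondecreasing and left-continuous. Hence $\lambda_i$ is upper semicontinuous on $[y,\infty)$, and there is a largest noisy level $x$ in $[y,y+\Delta/2]$. We choose $v$ as follows.
\begin{itemize}
\item If $x=y+\Delta/2$, take $v=s(y)$. Then $\gamma_j\ge\frac\Delta2(1-L_j(v))$, which gives \eqref{eq:mass}.
\item If $x<y+\Delta/2$, take $v=x$. Every $t\in(x,y+\Delta/2]$ is quiet. By \eqref{eq:support} it lies in $(\alpha_j,\beta_j)$ for all $j\in J$, so $\lambda_j(t)=1-L_j(t^-)$. Letting $t\downarrow x$ gives $\sum_{j\in J}(1-L_j(x))\le2$. Since $u_j\le b_j(x)=\gamma_j$, this gives \eqref{eq:mass}.
\end{itemize}
In both cases $y\le x\le v\le s(y)$ and $\alpha_j<y\le2x-v$, so the other hypotheses of Lemma~\ref{lm:plant} hold. Thus $P(y)\Delta\le P(x)\Delta\le27R^*$.
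\end{proof}

Lemmas~\ref{lm:three} and~\ref{lm:T} give the upper bound in Theorem~\ref{thm:main}, and Lemmas~\ref{lm:quiet} and~\ref{lm:noisy} give the lower bound.

\paragraph{Remarks.}
The logarithm enters only in \eqref{eq:log}. Since $P(K)\ge P(0)$, the ratio to $R^*$ is also $O(\ln(e/P(0)))$, and it is constant when $\rhon=0$. For Kolmogorov balls of radius $\epsilon$ we have $a_j+b_j\le2\epsilon$ on $[\alpha_j,\beta_j]$, so $\ell_j\le\epsilon$. Lemma~\ref{lm:three} then shows that the rule keeps the $O(n\epsilon)$ guarantee of~\cite{source}.

The rule is also easy to compute. For rational costs and bands given by rational step functions, $s(y)$ is the root of an explicit piecewise linear function. Bisection then finds $\tau_j'\in[\alpha_j,\tau_j]$ within $\eta$ of $\tau_j$, in time polynomial in the input size and $\log(1/\eta)$. With $\tau'$ in place of $\tau$, only the second equality in \eqref{eq:sides} is affected, and by at most $(n+1)\eta$. This adds $O(n^2\eta)$ to the regret bound.

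\section{Limits of index algorithms}

We now show that the prices must depend on the other boxes, that the logarithm is necessary, and that the result needs bands.

Call a deterministic rule \emph{local} if it computes the threshold of each box from $n$, $\epsilon$, and that box's own report and cost. The four natural rules in the introduction are local.

\begin{proposition}\label{pr:local}
For every local rule and $0<\epsilon\le1/2$, there is an instance with Kolmogorov balls of radius $\epsilon$ on which the rule has positive regret of at least $\psi(R^*)/(2\epsilon\ln(e/\epsilon^2))$.
\end{proposition}
\begin{proof}
Let $n=\lceil\epsilon^{-3}\rceil$, and consider a box of cost $\epsilon^2$ that is reported to hold $0$ surely. If its threshold is nonnegative, take $n$ copies. When the reports are true the rule pays at least $1/\epsilon$ for nothing, whereas $R^*\le1$. If its threshold is negative, take one copy and $n-1$ boxes of cost $2$. Opening only the cheap box shows that $R^*\le\epsilon^2$. When that box holds $1$ with probability $\epsilon$, the rule loses at least $\epsilon-\epsilon^2\ge\epsilon/2$.
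\end{proof}

\begin{theorem}\label{thm:tight}
There are instances with arbitrarily small $R^*>0$ on which every randomized index algorithm has regret at least $\frac1{48}R^*\ln(e/R^*)$.
\end{theorem}

The obstruction is that an index algorithm reacts to the best value found, but not to which box produced it. We use the accounting of~\cite{kww}. For any algorithm $\pi$, let $O$ be the set of opened boxes and $Y$ the value kept. The event $j\in O$ is independent of $X_j$, so $\OPT(\bF)-W_\pi(\bF)=\E\,\mathcal{L}$, where
\begin{equation}\label{eq:loss}
\mathcal{L}=\max\{0,\max_j\kappa_j\}-Y+\sum_{j\in O}[X_j-\sigma_j]_+\ \ge\ \max\{0,\max_j\kappa_j\}-\max\{0,\max_{j\in O}\kappa_j\}\ \ge0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Fix an integer $d\ge2$ and put
\[
M=d^2,\qquad p=1/d,\qquad r=1-p,\qquad c=\frac1{8d^416^d},\qquad c_i=c\,r^{-2i}\quad(1\le i\le M).
\]
Starting from $w_1=1/2$, define $z_i=w_i-dc_i$, $\alpha_i=z_i-c_i/p$ and $w_{i+1}=\alpha_i-d^2c_{i+1}$. Since $c_i\le16^dc$, all these points lie in $[1/4,1/2]$.

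For $1\le i\le M$, box $i$ has cost $c_i$. Under $U_i$ it holds $z_i$ with probability $p$ and $0$ otherwise, and under $L_i$ it holds $w_i$ surely. Its band thus consists of all laws on $[0,w_i]$ with $\Pr[X_i\ge z_i]\ge p$. Its extreme reservation prices are $\alpha_i$ and $\beta_i=w_i-c_i$.

Box $0$ has cost $p/2$ and a single possible law. It holds $1$ with probability $p$, holds $z_i$ with probability $pr^i$ for each $i$, and holds $0$ otherwise. So $\sigma_0=1/2$ and $\Pr[X_0\le z_i]=r^i$.

\emph{An algorithm with regret at most $2c$.} Let $S_i=\max\{0,X_1,\dots,X_{i-1}\}$. Open box $0$, and then open boxes $i=1,2,\dots$ as long as $X_0<z_i$ and $S_i\le w_i$. Fix any true distributions, write $\Pr[X_i\ge z_i]=p+r\eta_i$ with $\eta_i\in[0,1]$, and set
\[
f_i=\Pr[S_i\le w_i]/r^{i-1},\qquad f_i'=\Pr[S_i\le\alpha_i]/r^{i-1},\qquad f_{M+1}=0 .
\]
Then $f_1=1$, $f_i'\le f_i$ and $f_{i+1}\le f_i'(1-\eta_i)$.

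Apply Lemma~\ref{lm:gap}. The term of box $0$ vanishes because $Z_0\le\sigma_0$. When box $i$ is opened, $A_i(Z_i)$ is at most $c_i$, and it vanishes unless $S_i>\alpha_i$. This contributes at most
\[
c_i\,r^{i+1}\Pr[\alpha_i<S_i\le w_i]=c(f_i-f_i')\le c(f_i-f_{i+1}).
\]
Stopping just before box $i$ loses nothing unless $X_0=z_i$ and $S_i\le w_i$. In that case the expected loss is at most $\E[\kappa_i-z_i]_+\le dc_i(p+r\eta_i)-c_i=dc_ir\eta_i$. This contributes at most
\[
pr^i\cdot r^{i-1}f_i\cdot dc_ir\eta_i=cf_i\eta_i\le c(f_i-f_{i+1}).
\]
Both sums telescope, so $R^*\le2c$.

\emph{Index algorithms have regret at least $dc/4$.} Suppose first that $\Pr[\tau_i\ge z_i]\ge1/2$ for every $i\ge2$. Let each box $j\ge1$ have law $U_j$, and consider the disjoint events
\[
\{X_0=X_i=z_i,\ X_1=\dots=X_{i-1}=0\},
\]
of probability $p^2r^{2i-1}$. On the $i$th event all values are at most $z_i=\kappa_0$. If $\tau_i\ge z_i$, then box $i$ is opened and $\mathcal{L}\ge z_i-\alpha_i=c_i/p$. The regret is therefore at least $(M-1)pc/2\ge dc/4$.

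Otherwise $\Pr[\tau_i<z_i]>1/2$ for some $i\ge2$. Give box $i$ the law $L_i$. Let box $1$ hold $z_1$ with probability $p$ and $z_i$ otherwise, and give each remaining box $j\ge2$ the law $U_j$. Fix thresholds with $\tau_i<z_i$ and an order of ties. Let $E=\{X_0\le z_i,\ X_2=\dots=X_{i-1}=0\}$, which has probability $r^{2i-2}$.
\begin{itemize}
\item If box $1$ precedes box $i$, then box $i$ is never opened. On $E\cap\{X_1=z_i\}$, \eqref{eq:loss} gives $\mathcal{L}\ge\beta_i-z_i=(d-1)c_i$. So $\E\mathcal{L}\ge(d-1)c$.
\item If box $i$ precedes box $1$, then $\tau_1\le\tau_i<w_i$ and box $1$ is never opened. On $E\cap\{X_1=z_1\}$ we get $\mathcal{L}\ge\alpha_1-w_i\ge d^2c_i$. So $\E\mathcal{L}\ge dc$.
\end{itemize}
Averaging over the thresholds, the regret is at least $(d-1)c/2\ge dc/4$.

Finally, $\psi(R^*)\le2c\ln(4e\,d^416^d)\le12dc$. We have $R^*>0$ by Corollary~\ref{cor:main}, and $R^*\to0$ as $d\to\infty$.
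\end{proof}

\begin{proposition}\label{pr:finite}
If finite sets of distributions are allowed in place of bands, then for every integer $d\ge2$ there is an instance with $R^*=O(d^{-5})$ on which every randomized index algorithm has regret $\Omega(d^{-4})$.
\end{proposition}
\begin{proof}
Repeat the construction above with $M=d^2$, $p=1/M$ and $c_i=c=1/(8d^4)$ for $1\le i\le M$. The points again lie in $[1/4,1/2]$, and now $r^{2M}\ge1/16$. Allow box $i\ge1$ only the two laws $U_i$ and $L_i$. Add a box $*$ of cost $1/4$ with $M$ possible laws. Under the $i$th, it holds $1$ with probability $1/2$, $z_i$ with probability $1/(2d)$, and $0$ otherwise. Its reservation price is always $1/2$.

Open box $0$, then box $*$ if $X_0<1$, and continue as before with $X_*$ included in $S_i$. In Lemma~\ref{lm:gap}, boxes $0$ and $*$ contribute nothing. Opening box $i$ loses at most $c$, and only if $X_*=z_i$. Stopping loses at most $dc$, and only if $X_0=z_i$ for the first $i$ whose law is $L_i$. Hence $R^*\le c/(2d)+pdc\le2c/d$.

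Now take a randomized index algorithm. Suppose that $\Pr[\tau_i\ge z_i]\ge1/2$ for all $i\ge1$. Use the laws $U_j$ and the same disjoint events as before, intersected with the event $X_*=0$, which has probability at least $1/4$. The regret is at least $M\cdot\frac12\cdot\frac14\cdot\frac{p^2}{16}\cdot\frac cp=c/128$.

Otherwise choose $i$ with $\Pr[\tau_i<z_i]>1/2$. Use $L_i$, the laws $U_j$ for $j\ne i$, and the $i$th law of box $*$. Fix thresholds with $\tau_i<z_i$ and restrict to $\{X_0\le z_i,\ X_1=\dots=X_{i-1}=0\}$, which has probability at least $1/16$. If box $*$ precedes box $i$, then $X_*=z_i$ gives $\mathcal{L}\ge(d-1)c$. If not, box $*$ is never opened, and $X_*=1$ gives $\mathcal{L}\ge1/2-\beta_i\ge c$. Either way $\E\mathcal{L}\ge c/64$, so the regret is at least $c/128$.
\end{proof}

Two questions remain open. The bands in Theorem~\ref{thm:tight} are not Kolmogorov balls, so for balls alone other reservation prices might improve on the logarithm. We also do not know whether an efficient algorithm that is not an index algorithm can achieve regret $O(R^*)$ on every instance.

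\end{document}
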